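\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{Which dynamics can gradient flows of convex functions on normed spaces realize?}
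\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flows of convex functions on inner product spaces never increase distances,
and Ohta showed that this fails for every other strictly convex norm on $\R^n$.
We show how far it fails when $n \ge 3$.
For every smooth, strongly convex norm not induced by an inner product,
and for the $\ell^p$-norms with $1<p<\infty$, $p \ne 2$,
there is a hyperplane with the following property.
Let $F$ be any smooth embedding of a closed ball of the hyperplane into the hyperplane with $0<\det DF<1$.
Then $F$ is, exactly and without rescaling, the map that the gradient curves of a smooth convex function
induce between this hyperplane and a parallel one.
A single function realizes all iterates of $F$, so chaotic systems such as dissipative horseshoes occur.
For smooth, strongly convex norms the condition on the Jacobian is also necessary,
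except at fixed points where $DF$ is the identity.
\end{abstract}

\section{Introduction}

Convexity is usually a guarantee of simple dynamics.
On Hilbert spaces, and on metric spaces of Riemannian type such as $\mathrm{CAT}(0)$-spaces,
two gradient curves $\xi,\zeta$ of a convex function can only approach each other:
\begin{equation}\label{eq:cont}
d\bigl(\xi(t),\zeta(t)\bigr) \le d\bigl(\xi(0),\zeta(0)\bigr).
\end{equation}
Much of the theory of gradient flows rests on this \emph{contraction property} (see \cite{AGS,Br}).
It excludes sensitive dependence on initial conditions, and with it chaos.

Ohta and Sturm \cite{OS} found a strictly convex norm for which \eqref{eq:cont} is false.
Ohta \cite[Theorem~3.1]{Oh} then proved that, among strictly convex norms on $\R^n$,
only those induced by inner products satisfy \eqref{eq:cont} for all convex functions.
He asked what could replace it, and suggested in \cite[Remark~3.3]{Oh} an estimate
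\begin{equation}\label{eq:weak}
\|\zeta(t)-\xi(t)\| \le C\|\zeta(0)-\xi(0)\|,
\end{equation}
or a restriction to $K$-convex functions with $K>0$.

Instead of testing one inequality at a time, we ask which maps a gradient flow can produce.
Suppose that two level sets of a smooth convex function contain flat pieces
which are parallel and face the same way.
Following the gradient curves from one piece to the other gives a map $F$
between subsets of $\R^{n-1}$, which we call a \emph{transition map}.
For an inner product, $F$ is $1$-Lipschitz.
For a smooth, strongly convex norm, Liouville's formula still gives $0<\det DF \le 1$,
with equality only at fixed points where $DF=I$ (Proposition~\ref{pr:nec}).

Our main result (Theorem~\ref{th:main}) is the converse.
Let $n \ge 3$, let the norm be strictly convex, and take the hyperplanes parallel to the tangent plane
of the unit sphere at a point near which the norm is smooth and strongly convex but not Euclidean.
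Then \emph{every smooth embedding $F$ of a closed ball with $0<\det DF<1$ is a transition map}.
Moreover, one smooth convex function reproduces all iterates of $F$ at a common sequence of times,
up to a drift in one fixed direction.
Thus dissipative horseshoes and orientation-preserving dissipative H\'enon maps
occur exactly in convex gradient flows on $\ell^4$ of dimension three.
On finite subsets of the hyperplane, and on its $(n-2)$-dimensional balls,
even the constraint on the Jacobian disappears (Corollary~\ref{cr:one}).
The failure of \eqref{eq:weak} on these spaces, also for $K$-convex functions,
is the special case of a linear $F$ (Corollary~\ref{cr:weak}).

Realization theorems are known in other settings.
Turaev \cite{Tu} and Berger, Gourmelon and Helfter \cite{BGH} obtained arbitrary dynamics
by renormalizing maps close to the identity.
On compact Riemannian manifolds, diffeomorphisms isotopic to the identity are limits of compositions
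of gradient flows \cite{KMP}, and are finite compositions of optimal transport maps \cite{AG}.
Here we have the flow of a single convex function and no rescaling is allowed,
so that the Euclidean version of our theorem is false.
In convex optimization, Bolte and Pauwels \cite{BP} built many planar counterexamples by prescribing level sets,
and sensitivity to the initial point was recently studied for mirror descent,
a different non-Euclidean dynamics, in \cite{VSSK}.

The proof combines two motions of a level set.
Bending it slightly for a long time produces a Euclidean gradient flow on the hyperplane.
Tilting it along loops produces linear maps, which are dense in $\SL(n-1)$.
Together they approximate every flow that does not increase volume.
The remaining error is removed by the Nash--Moser theorem.
Several ingredients are borrowed: the decomposition of divergence-free fields into shears \cite{An},
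the passage from approximate to exact controllability through an open set of attainable maps
(compare \cite{AC,HT}), Nash's algebraic inversion of an underdetermined linearized equation \cite{Na},
and the classical convexification of a function by relabelling its level sets (see \cite{BP,Ka}).

Section~\ref{sc:pre} fixes the setting, proves the necessary condition, and collects the tools.
The main theorem, its proof and its consequences are in Section~\ref{sc:main}.

\section{Preliminaries}\label{sc:pre}

We put $m:=n-1$ and write points of $\R^n$ as $(y,z) \in \R^m \times \R$.
The Euclidean norm is $|\cdot|$, and $B_R:=\{y \in \R^m \mid |y| \le R\}$.
The symbols $D$ and $D^2$ denote ordinary derivatives in the $\R^m$-variable,
and $D\varphi$ is a column vector when $\varphi$ is scalar.
Smooth means $C^\infty$.
For $R>0$, we fix a smooth convex function $\rho_R$ on $\R^m$
which vanishes on $B_R$ and has positive-definite Hessian outside $B_R$.

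\subsection{Gradient curves and non-Euclidean directions}\label{ssc:norm}

Let $\|\cdot\|$ be a strictly convex norm on $\R^n$, not necessarily symmetric, with dual norm $\|\cdot\|_*$.
The \emph{Legendre transform} $\cL$ is the derivative of $\|\cdot\|_*^2/2$.
A \emph{gradient curve} of a differentiable function $f$ is a solution of
\[ \dot\xi(t)=\cL\bigl(-\d f(\xi(t))\bigr). \]
A nonsmooth function appears only in Corollary~\ref{cr:one}.
There, gradient curves are defined by the energy dissipation identity as in \cite[\S 2.1]{Oh}.
They solve the equation above where $f$ is smooth, and they stop on reaching a minimizer.

Let $g_v$ be the Hessian of $\|\cdot\|^2/2$ at $v$.
The norm is a \emph{Minkowski norm} (smooth and strongly convex) if it is smooth on $\R^n \setminus \{0\}$
and $g_v$ is positive-definite for all $v \neq 0$.

\begin{definition}
A unit vector $v$ is \emph{regular} if $\|\cdot\|$ is smooth near $v$ and $g_v$ is positive-definite.
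It is a \emph{non-Euclidean direction} if, in addition,
$\|\cdot\|^2$ does not agree with a quadratic form on any neighborhood of $v$.
\end{definition}

A Minkowski norm not induced by an inner product has a non-Euclidean direction,
because $\R^n \setminus \{0\}$ is connected.
If it is also real analytic, every unit vector is one.
For the $\ell^p$-norm with $1<p<\infty$ and $p \ne 2$,
every unit vector without zero entries is a non-Euclidean direction.

Given a regular $v$, we always use linear coordinates $(y,z)$
which are orthonormal for $g_v$ and in which $v=(0,1)$.
The hyperplane $z=1$ is then tangent to the unit sphere at $v$.
Near $(0,1)$, the map $\cL$ is the inverse of the derivative of $\|\cdot\|^2/2$.
Hence it is smooth there, fixes $(0,1)$, and has derivative $I$ at that point.
For $p \in \R^m$ put
\[ H(p):=\|(-p,1)\|_*, \qquad W(p):=\log H(p). \]
Then $W(0)=0$, $DW(0)=0$, $D^2W(0)=I$, and Euler's identity gives
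\begin{equation}\label{eq:Leg}
\cL(-p,1)=H(p)\bigl(-DH(p),\,H(p)-p \cdot DH(p)\bigr).
\end{equation}
We fix $\delta \in (0,1/16)$ such that, for $|p| \le \delta$,
the function $H$ is smooth, $D^2H(p)$ is positive-definite, and $|DW(p)| \le 2|p|$.
If $H^2=1+|p|^2$ near $0$, then $\cL$ is the identity near $(0,1)$ by homogeneity.
Thus, for a non-Euclidean direction,
\begin{equation}\label{eq:nonE}
H^2 \not\equiv 1+|p|^2 \quad \text{on every neighborhood of } 0.
\end{equation}

\subsection{Transition maps and their Jacobians}

\begin{definition}
Let $v$ be regular and let $B \subset \R^m$ be a closed ball.
A smooth embedding $F\colon B \to \R^m$ is a \emph{transition map}
if there are a smooth convex function $f\colon \R^n \to \R$ and $L>0$ such that
\begin{enumerate}[(1)]
\item $-\d f$ is a positive multiple of $\d z$ at each point of $B \times \{0\}$ and of $F(B) \times \{L\}$;
\item for each $y \in B$, the gradient curve from $(y,0)$ passes through $(F(y),L)$.
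\end{enumerate}
\end{definition}

By (1), $f$ is constant on each of the two sets.
Let $c$ be its value on the second one.
For an inner product, \eqref{eq:cont} applied to $\max\{f,c\}$ shows that $F$ is $1$-Lipschitz.
The following constraint survives for other norms.

\begin{proposition}\label{pr:nec}
For a Minkowski norm, every transition map satisfies $0<\det DF \le 1$.
If $\det DF(y)=1$, then $F(y)=y$ and $DF(y)=I$.
\end{proposition}

\begin{proof}
The curves in (2) do not meet a critical point before reaching $(F(y),L)$,
since critical points are minimizers.
Let $\Psi_s$ be the local flow of $\nu:=\cL(-\d f)/\|{-\d f}\|_*$.
The derivative of $\nu$ is $-\Theta \Hess f$, where $\Theta \ge 0$ is the Hessian of $\|\cdot\|_*$ at $-\d f$.
By the implicit function theorem, $(F(y),L)=\Psi_{\tau(y)}(y,0)$ with $\tau$ smooth.
With $s=\tau(y)$ frozen, the derivative of $\Psi_s$ at $(y,0)$ fixes $v$ and induces $DF(y)$ on $\R^n/\R v$.
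Liouville's formula yields
\[ \det DF(y)=\exp\biggl(-\int_0^{\tau(y)} \operatorname{tr}(\Theta \Hess f)\bigl(\Psi_s(y,0)\bigr)\,\d s\biggr) \in (0,1]. \]
If the value is $1$, then $\Theta \Hess f=0$ along the curve, both factors being positive-semidefinite.
Hence $\nu=v$ along the curve, and the derivative of $\Psi_s$ at $(y,0)$ is the identity.
\end{proof}

\subsection{Moving convex graphs}

We first construct the level sets of $f$, as graphs $z=u(s,y)$, and assign values to them only at the end.

\begin{definition}
An \emph{$R$-block} of length $L$ is a smooth function $u\colon \R \times B_R \to \R$
such that $u(s,y)=s$ for $s$ outside a compact subset of $(0,L)$, and
\[ \del_s u>0, \qquad |Du|<\delta, \qquad D^2u \ge 0. \]
It is \emph{strict} if there is a constant $C$ such that
\begin{equation}\label{eq:strict}
(a \cdot D\del_s u)^2 \le C\,a^{\top}(D^2u)\,a \quad \text{on } \R \times B_R, \text{ for all } a \in \R^m.
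\end{equation}
\end{definition}

Consider a curve whose velocity is a positive multiple of $\cL(-Du,1)$,
and write it as $(Y(s),u(s,Y(s)))$.
By \eqref{eq:Leg},
\begin{equation}\label{eq:ode}
\frac{\d Y}{\d s}=-\del_s u(s,Y)\,DW\bigl(Du(s,Y)\bigr).
\end{equation}
We set $T_u(Y(0)):=Y(L)$ whenever the solution stays in the interior of $B_R$.

Two $R$-blocks $u,u'$ can be concatenated, by using $u$ for $s \le L$ and $L+u'(s-L,y)$ for $s \ge L$.
The resulting block has the map $T_{u'} \circ T_u$, and it is strict if $u$ and $u'$ are.
Every $R$-block $u$ is a smooth limit of strict ones.
Indeed, take $\gamma \in C_c^\infty((0,L))$ equal to $1$ on a neighborhood of the compact set in the definition,
and consider $u+\ve\gamma(s)^2|y|^2$ for small $\ve>0$.
Its Hessian in $y$ is at least $2\ve I$ where $\gamma=1$.
Elsewhere \eqref{eq:strict} reads $(4\ve\gamma\gamma'\,a \cdot y)^2 \le 2C\ve\gamma^2|a|^2$, which holds for large $C$.

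We will often use the following \emph{slow blocks}.
Let $\phi(\sigma,y)$ be smooth, convex in $y$, and zero for $\sigma$ outside a compact subset of $(0,1)$.
Then
\begin{equation}\label{eq:slow}
u(s,y)=s+\ve\phi(\ve s,y)
\end{equation}
is an $R$-block once $\ve>0$ is small in terms of the $C^1$-norm of $\phi$ on $[0,1] \times B_R$.
In the variable $\sigma=\ve s$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:slowode}
\frac{\d Y}{\d\sigma}=-(1+\ve^2\del_\sigma\phi)\,DW_\ve(D\phi), \qquad W_\ve(p):=\ve^{-2}W(\ve p).
\end{equation}
By Taylor's formula, $W_\ve(p)$ is smooth in $(\ve,p)$ across $\ve=0$, and $W_0(p)=|p|^2/2$.

\subsection{The Nash--Moser theorem}\label{ssc:NM}

We use the terminology of Hamilton \cite{Ha}.

\begin{theorem}[{\cite[Part III, Theorem 1.1.3]{Ha}}]\label{th:NM}
Let $\mathcal E,\mathcal F$ be tame Fr\'echet spaces, let $\cO \subset \mathcal E$ be open,
and let $P\colon \cO \to \mathcal F$ be a smooth tame map.
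Suppose that the derivative of $P$ has a right inverse at every point of $\cO$,
and that these right inverses form a smooth tame map $\cO \times \mathcal F \to \mathcal E$.
Then $P$ is locally surjective. In particular, $P(\cO)$ is open.
\end{theorem}

Spaces of smooth functions on compact manifolds, with or without boundary, are tame.
Nonlinear differential operators, composition, and inversion of diffeomorphisms are smooth tame,
and so are composites of smooth tame maps \cite[Part II]{Ha}.

The map sending a time-dependent vector field $V$ on a torus, with time in $[0,1]$,
to its flow $Y$ is also smooth tame.
We recall the reason.
On $C^1$-bounded sets, the tame estimate for compositions and Gronwall's inequality
bound the spatial derivatives of $Y$ of order $r$ by $C_r(1+\|V\|_{C^r})$.
The equation then bounds the mixed derivatives in the same way, by induction on $r$.
The derivative of $V \mapsto Y$ in the direction $V'$ is
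\begin{equation}\label{eq:var}
Y'_\sigma=DY_\sigma\int_0^\sigma (DY_\tau)^{-1}\,V'(\tau,Y_\tau)\,\d\tau.
\end{equation}
This is obtained from $Y$ and $V'$ by smooth tame operations, so all higher derivatives are tame by induction.

\section{Realization of dissipative maps}\label{sc:main}

We write $\xi_y$ for the gradient curve starting from $(y,0)$, and $F^k$ for the $k$-th iterate of $F$.

\begin{theorem}[Realization in normed spaces]\label{th:main}
Let $n \ge 3$, and let $(\R^n,\|\cdot\|)$ be a strictly convex, possibly asymmetric, normed space
with a non-Euclidean direction $v$ and coordinates as in Subsection~$\ref{ssc:norm}$.
Let $B \subset \R^{n-1}$ be a closed ball and $F\colon B \to \R^{n-1}$ a smooth embedding with
\[ 0<\det DF<1. \]
Then $F$ is a transition map.
More precisely, for every $\kappa>0$ there are a smooth convex function $f\colon \R^n \to \R$,
a number $L>0$ and times $0<t_1<t_2<\cdots$ with the following properties.
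\begin{enumerate}[{\rm (i)}]
\item For each integer $k \ge 0$, $-\d f$ is a positive multiple of $\d z$ on $(B \cup F(B)) \times \{kL\}$.
\item If $k \ge 1$ and $y,F(y),\dots,F^{k-1}(y) \in B$, then $\xi_y$ is unique on $[0,t_k]$,
passes through $(F^k(y),kL)$ during this interval, and satisfies
\[ \xi_y(t_k) \in \{F^k(y)\} \times [kL,kL+\kappa]. \]
\end{enumerate}
\end{theorem}

For a Minkowski norm and a non-Euclidean direction, this and Proposition~\ref{pr:nec} give a characterization.
An embedding having no fixed point with $DF=I$ is a transition map if and only if $0<\det DF<1$.
An arbitrary embedding is a smooth limit of transition maps if and only if $0<\det DF \le 1$
(consider $cF$ with $c \uparrow 1$).

\begin{proof}
Conjugating by a translation and a homothety of $\R^n$, we may assume $B=B_1$.
Let $\cG$ be the set of smooth maps $G\colon \R^m \to \R^m$ with the following property:
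given a closed ball $B'$, an integer $r \ge 0$ and $\ve>0$,
for \emph{every} sufficiently large $R$ there is an $R$-block $u$
such that $T_u$ is defined on $B'$ and $\|T_u-G\|_{C^r(B')}<\ve$.
The set $\cG$ is closed under smooth convergence on compact sets.
By concatenation, it is also closed under composition.

Steps~\ref{st:grad}--\ref{st:emb} show that $F$ extends to an element of $\cG$.
Steps~\ref{st:open} and \ref{st:exact} remove the error, and Step~\ref{st:f} constructs $f$.

\begin{step}[Bending]\label{st:grad}
Let $\varphi\colon \R^m \to \R$ be smooth and convex, and let $t \ge 0$.
Then the time-$t$ map of $\dot y=-D\varphi(y)$ belongs to $\cG$.
To see this, use the slow block with $\phi(\sigma,y)=\beta(\sigma)\varphi(y)$,
where $\beta \in C_c^\infty((0,1))$ is nonnegative with integral $t$.
Take any $R$ such that the interior of $B_R$ contains the trajectories from $B'$ up to time $t$,
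and let $\ve \to 0$ in \eqref{eq:slowode}.
\end{step}

\begin{step}[Tilting]\label{st:SL}
We claim that $\SL(m) \subset \cG$.
For a polygonal path $p(\sigma)$ starting at $0$ and of length less than $\delta$,
let $M(\sigma)$ solve
\begin{equation}\label{eq:M}
\dot M=-DW(p)\,\dot p^{\top}M, \qquad M(0)=I.
\end{equation}
We call the final value of $M$ the \emph{transport} along the path.
It does not depend on the parametrization.
Since $\det M=\e^{-W(p)}$, the transport along a loop lies in $\SL(m)$.

We first show that the transport $M$ along such a loop belongs to $\cG$.
By stopping at the vertices, parametrize the loop smoothly on $[0,1]$,
with $|\dot p|<\delta$ and $p=0$ near the endpoints, and extend $p$ by zero.
Then $u(s,y):=s+p(s/R) \cdot y$ is an $R$-block.
With $\sigma=s/R$, equation \eqref{eq:ode} reads
\[ \frac{\d Y}{\d\sigma}=-(R+\dot p \cdot Y)\,DW(p). \]
The right-hand side has length at most $4\delta R \le R/4$ on $B_R$.
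Hence $T_u$ is defined on $B_{R/2}$, and $T_u(y)=My+c$ with $|c| \le R/4$.
Suppose that $B' \cup MB' \subset B_{R/2}$.
Follow $u$ by the slow block of Step~\ref{st:grad} with $\varphi(y)=c \cdot y$ and $t=1$.
As $\ve \to 0$, its trajectories from $MB'+c$ tend to segments in $B_{3R/4}$,
and its map tends to $y \mapsto y-c$.
This gives $M \in \cG$.

Reversing a loop inverts its transport.
Therefore $\cG$ contains the closed subgroup of $\SL(m)$ generated by these transports.
Let $\mathfrak g$ be its Lie algebra.
Equation \eqref{eq:M} is parallel transport for the connection form $\omega(a)=DW\,a^{\top}$, whose curvature is
\begin{gather*}
\del_a\omega(b)-\del_b\omega(a)+[\omega(a),\omega(b)]=Q\,(ab^{\top}-ba^{\top}), \\
Q:=D^2W+DW\,DW^{\top}=D^2H/H.
\end{gather*}
Take a polygonal path from $0$ to $p$ of length less than $\delta/2$, with transport $M$.
Follow it, go around the small parallelogram with sides $\ve a$ and $\ve b$, and return along the path.
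For a suitable orientation, the transport along this loop is
\[ I+\ve^2M^{-1}Q(p)(ab^{\top}-ba^{\top})M+O(\ve^3). \]
Taking the $\lfloor t/\ve^2 \rfloor$-th power and letting $\ve \to 0$,
we see that the coefficient of $\ve^2$ lies in $\mathfrak g$.
As $M^{\top}\mathfrak{so}(m)M=\mathfrak{so}(m)$, we obtain
\begin{equation}\label{eq:S}
S\,\mathfrak{so}(m) \subset \mathfrak g, \qquad S:=M^{-1}Q(p)M^{-\top}.
\end{equation}
The trivial path gives $\mathfrak{so}(m) \subset \mathfrak g$.
For $m \ge 2$, the traceless symmetric matrices form an irreducible real representation of $\mathrm{SO}(m)$.
Hence $\mathfrak g$ is either $\mathfrak{so}(m)$ or $\mathfrak{sl}(m)$.

Suppose that $\mathfrak g=\mathfrak{so}(m)$.
By \eqref{eq:S}, the symmetric matrix $S$ commutes with all skew-symmetric matrices, so it is scalar.
Thus $D^2H(p(\sigma))$ is a positive multiple of $M(\sigma)M(\sigma)^{\top}$
along every polygonal path from $0$ of length less than $\delta/2$.
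Differentiate this relation along a path passing through a given point $p$, $|p|<\delta/2$,
in the $k$-th coordinate direction.
With subscripts for partial derivatives, \eqref{eq:M} gives
\[ H_{ijk}=c_kH_{ij}-W_iH_{jk}-W_jH_{ik} \]
at $p$, for some number $c_k$.
Consequently,
\[ \frac{(H^2)_{ijk}}{2H}=H_{ijk}+W_iH_{jk}+W_jH_{ik}+W_kH_{ij}=(c_k+W_k)H_{ij}. \]
The left-hand side is symmetric in $j$ and $k$, and distinct columns of $D^2H$ are linearly independent.
Since $m \ge 2$, this forces $c_k+W_k=0$ for all $k$.
All third derivatives of $H^2$ then vanish near $0$, so $H^2=1+|p|^2$ there, contrary to \eqref{eq:nonE}.
Hence $\mathfrak g=\mathfrak{sl}(m)$, and the claim follows because $\SL(m)$ is connected.
(In affine differential geometry, \eqref{eq:M} is parallel transport for the centro-affine connection of the unit sphere,
and the last computation is a form of the Maschke--Pick--Berwald theorem; see \cite{NS}.)
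\end{step}

\begin{step}[Flows of nonpositive divergence]\label{st:div}
Call a vector field \emph{elementary} if it has the form $-A\,D\varphi$,
with $A$ a positive-definite symmetric matrix and $\varphi$ smooth and convex on $\R^m$.
Write $A=cMM^{\top}$ with $c>0$ and $M \in \SL(m)$.
Then $M$ conjugates the flow of $-cD(\varphi \circ M)$ to that of $-A\,D\varphi$.
By Steps~\ref{st:grad} and \ref{st:SL}, the forward flows of elementary fields belong to $\cG$.

We claim that every smooth field $X$ on $\R^m$ with $\dv X \le 0$
can be approximated in $C^r(B_R)$, for any $r$ and $R$, by finite sums of elementary fields.

First let $X=a(y)e$, where $e$ is a constant vector and $\del_e a \le 0$.
After a rotation and a rescaling of $a$, we may assume $e=e_1$.
Write $y=(y^1,y')$ and put
\[ \varphi(y):=-\int_0^{y^1}a(t,y')\,\d t+\ve(y^1)^2+C|y'|^2. \]
We have $\del_1^2\varphi \ge 2\ve$, so $D^2\varphi$ is positive-definite on $B_{2R}$ for large $C$.
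Multiply $\varphi$ by a compactly supported function equal to $1$ on $B_{2R}$, and add a large multiple of $\rho_R$.
This makes $\varphi$ convex on $\R^m$ without changing it on $B_R$.
For $A=\operatorname{diag}(1,\eta,\dots,\eta)$, the field $-A\,D\varphi$ tends to $(a-2\ve y^1)e_1$ on $B_R$ as $\eta \to 0$.
Letting $\ve \to 0$ settles this case.

For a general $X$, subtract the field $ae_1$ with $a(y)=\int_0^{y^1}\dv X(t,y')\,\d t$,
which is of the type just treated.
We may thus assume $\dv X=0$.
By the Poincar\'e lemma, $X^i=\sum_j\del_j\Omega^{ij}$ for a smooth skew-symmetric matrix function $\Omega$.
Cut $\Omega$ off outside $B_R$ and expand it in a Fourier series on a large cube.
On $B_R$, this represents $X$ as a smooth limit of finite sums of fields $\cos(k \cdot y+\theta)\,\Omega_0k$,
with $\Omega_0$ constant and skew-symmetric.
These are again of the type treated above, since $k \cdot \Omega_0k=0$.
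The claim is proved.

Now let $X_t$, $0 \le t \le 1$, be a smooth time-dependent field on $\R^m$ with $\dv X_t \le 0$,
whose integral curves starting at time $0$ exist up to time $1$.
Then its time-one map belongs to $\cG$.
Indeed, freeze $X_t$ on short time intervals.
Replace each frozen field by a sum of elementary fields, close to it on a ball whose interior contains all trajectories from $B'$.
Finally apply the Lie--Trotter product formula to each sum.
Each of the three operations changes the time-one map by an arbitrarily small amount in $C^r(B')$,
and the outcome is a composition of forward flows of elementary fields.
\end{step}

\begin{step}[Approximate realization]\label{st:emb}
Let $G$ be a smooth embedding of a closed ball $B'$ centered at $0$, with $0<\det DG<1$.
We show that $G$ extends to an element of $\cG$.

Extend $\det DG$ to a smooth function $j\colon \R^m \to (0,1]$ equal to $1$ outside a compact set.
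Put $j_t:=1-t+tj$ and
\[ S_t(y):=\biggl(m\int_0^1 j_t(\tau y)\,\tau^{m-1}\,\d\tau\biggr)^{1/m}y, \qquad 0 \le t \le 1. \]
Polar coordinates show that $S_t$ is a diffeomorphism of $\R^m$
which preserves each ray from the origin and has Jacobian $j_t$.
Since $S_0$ is the identity and $\del_tj_t \le 0$, Step~\ref{st:div} gives $S_1 \in \cG$.

The embedding $V:=G \circ S_1^{-1}$ has Jacobian $1$, and its domain $S_1(B')$ is star-shaped about $0$.
Therefore
\[ V_t(y):=tV(0)+\frac{V(ty)-V(0)}{t} \]
is a smooth family of embeddings of $S_1(B')$ with Jacobian $1$, joining $V_0=DV(0) \in \SL(m)$ to $V_1=V$.
Its velocity field $X_t$ is divergence-free on $V_t(S_1(B'))$.
This set is parametrized by the ball $B'$ smoothly in $t$.
Hence the Poincar\'e lemma provides primitives, smooth in $t$,
of the closed forms $\iota_{X_t}(\d y^1 \wedge \dots \wedge \d y^m)$.
Extending the primitives with compact support, we extend $X_t$ to a compactly supported divergence-free field on $\R^m$.
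Its time-one map $\Psi$ lies in $\cG$ by Step~\ref{st:div}, and $G=\Psi \circ V_0 \circ S_1$ on $B'$.
\end{step}

\begin{step}[An open set of exactly realized maps]\label{st:open}
We prove the following assertion.
\begin{quote}
For every $\theta>0$, there are a diffeomorphism $E_0$ of $\R^m$ with $\|E_0-\mathrm{id}\|_{C^1(\R^m)}<\theta$
and a neighborhood $\cU$ of $E_0|_{B_1}$ in $C^\infty(B_1,\R^m)$ such that,
for all $E \in \cU$ and all $R \ge 4$, some strict $R$-block $u$ satisfies $T_u=E$ on $B_1$.
\end{quote}
The set $\cU$ must not depend on $R$, because the radius needed in Step~\ref{st:emb} depends on the accuracy.
For this reason we apply Theorem~\ref{th:NM} to slow blocks at $\ve=0$, with $\ve$ as one of the variables.

\emph{The family of blocks.}
Let $\chi$ be a smooth function supported in the interior of $B_4$ and equal to $1$ on $B_3$.
Let $\Sigma:=(1/4,3/4)$.
Take $\gamma \in C_c^\infty((0,1))$ equal to $1$ on $\Sigma$,
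and a smooth $\beta \ge 0$ which is positive exactly on $\Sigma$.
List the monomials on $\R^m$ of degrees two and three as $P_1,\dots,P_l$.
Choose distinct points $\sigma_0,\dots,\sigma_l \in \Sigma$ and functions $c_1,\dots,c_l \in C_c^\infty(\Sigma)$
such that $c_i(\sigma_j) \ne 0$ exactly when $i=j$.
Put
\[ \Phi(\sigma,y):=\chi(y)\sum_{i=1}^l c_i(\sigma)P_i(y), \]
and scale the $c_i$ so that $D^2\del_\sigma\Phi \ge -I/2$.
Regard $B_4$ as a subset of $\T:=\R^m/10\mathbb Z^m$.
For a small $\eta>0$, to be fixed below, and $\psi \in C^\infty([0,1] \times \T)$, define
\[ \phi:=\eta\Bigl(\gamma^2\frac{|y|^2}{2}+\del_\sigma\Phi\Bigr)+\beta\chi\psi \quad \text{on } \R \times \R^m. \]
If $\psi$ is small in $C^2$, then $D^2\phi \ge \eta I/4$ for $\sigma \in \Sigma$,
while $\phi=\eta\gamma^2|y|^2/2$ for $\sigma \notin \Sigma$.
Hence \eqref{eq:slow} is a strict $R$-block for $0<\ve<\ve(R)$, with $\ve(R)$ independent of such $\psi$.

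Let $Y_\sigma$ be the flow of \eqref{eq:slowode} with $\chi\phi$ in place of $\phi$.
It is the identity outside $B_4$, so we may view it on $\R^m$ or on $\T$.
For small $\eta$, and $(\ve,\psi)$ in a small neighborhood $\cO$ of $(0,0)$,
the sets $Y_\sigma(B_2)$ stay in the interior of $B_3$, where the cutoff has no effect.
The map
\[ P\colon \cO \to \R \times C^\infty(B_1,\R^m), \qquad P(\ve,\psi):=(\ve,Y_1|_{B_1}) \]
is smooth tame by Subsection~\ref{ssc:NM}.
Let $E_0$ be the map $Y_1$ at $(\ve,\psi)=(0,0)$.
Then $\|E_0-\mathrm{id}\|_{C^1}=O(\eta)$.

\emph{The linearization.}
We work on $[0,1] \times B_2$ and evaluate all derivatives of $\phi$ at $(\sigma,Y_\sigma(y))$.
Put
\[ J:=DY_\sigma, \qquad \mu:=1+\ve^2\del_\sigma\phi, \qquad q:=DW_\ve(D\phi). \]
A variation $\psi'$ of $\psi$ gives the variation $\phi'=\beta\psi'$ of $\phi$ on $B_3$.
Put $w(\sigma,y):=\phi'(\sigma,Y_\sigma(y))$.
Then $D\phi'=J^{-\top}Dw$ and $\del_\sigma\phi'=\del_\sigma w+\mu\,q \cdot D\phi'$.
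Hence the variation of the right-hand side of \eqref{eq:slowode} is
\[ -\ve^2(\del_\sigma w)\,q-\mu\bigl(D^2W_\ve(D\phi)+\ve^2qq^{\top}\bigr)J^{-\top}Dw. \]
Insert this in \eqref{eq:var} and integrate the first term by parts, noting that $w=0$ for $\sigma \notin \Sigma$.
We obtain $Y_1'=-DY_1\int_0^1(A\,Dw+wb)\,\d\sigma$, where
\[ A:=\mu J^{-1}\bigl(D^2W_\ve(D\phi)+\ve^2qq^{\top}\bigr)J^{-\top}, \qquad b:=-\ve^2\del_\sigma(J^{-1}q). \]
The matrix $A$ is symmetric.
With $(\dv A)^i:=\sum_j\del_jA^{ij}$, the formula becomes
\begin{equation}\label{eq:lin}
(DY_1)^{-1}Y_1'=\int_0^1 w\,(\dv A-b)\,\d\sigma-\dv\int_0^1 wA\,\d\sigma.
\end{equation}
Let $\mathbb V$ be the product of the space of symmetric $m \times m$ matrices and $\R^m$,
with its standard inner product, and put $N:=(A,\dv A-b) \in \mathbb V$.
By \eqref{eq:lin}, to achieve $Y_1'=Z$ it suffices to solve
\begin{equation}\label{eq:mom}
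\int_0^1 w(\sigma,y)N(\sigma,y)\,\d\sigma=\bigl(0,DY_1(y)^{-1}Z(y)\bigr).
\end{equation}
This equation contains no derivatives of $w$.

\emph{Nondegeneracy.}
We claim that, at $(\ve,\psi)=(0,0)$ and for small $\eta>0$,
the vectors $N(\sigma_i,y)$, $0 \le i \le l$, span $\mathbb V$ for every $y \in B_2$.
In this case $b=0$ and $A=J^{-1}J^{-\top}$.
With $\Lambda(\sigma):=\int_0^\sigma\gamma^2$, we have $J=I-\eta(\Lambda I+D^2\Phi)+O(\eta^2)$ in $C^1(B_2)$.
Hence, uniformly on $[0,1] \times B_2$,
\[ \widetilde N:=(1-2\eta\Lambda)N=(I,0)+2\eta\,(D^2\Phi,D\Delta\Phi)+O(\eta^2). \]
It follows that, for $1 \le i \le l$,
\[ \frac{\widetilde N(\sigma_i,y)-\widetilde N(\sigma_0,y)}{2\eta\,c_i(\sigma_i)}
 =\bigl(D^2P_i(y),D\Delta P_i(y)\bigr)+O(\eta). \]
The vectors $(D^2P_i(y),D\Delta P_i(y))$ span $\mathbb V$ for each $y$:
a cubic form can match any second component, and a quadratic form then corrects the first.
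The claim follows by compactness of $B_2$.

Fix such an $\eta$, small enough also for $\|E_0-\mathrm{id}\|_{C^1}<\theta$.
By the claim, the Gram operator
\[ \Gamma(y):=\int_0^1\beta(\sigma)\,N(\sigma,y) \otimes N(\sigma,y)\,\d\sigma \]
on $\mathbb V$ is invertible for all $y \in B_2$.
After shrinking $\cO$, this remains true for all $(\ve,\psi) \in \cO$.

\emph{The right inverse.}
Let $Z \mapsto \bar Z$ be a linear extension operator from $C^\infty(B_1,\R^m)$
to smooth maps supported in $B_{3/2}$, bounded in every $C^r$-norm \cite{Se}.
Define $\psi'$ by
\[ \psi'\bigl(\sigma,Y_\sigma(y)\bigr):=\Bigl\langle N(\sigma,y),\,\Gamma(y)^{-1}\bigl(0,DY_1(y)^{-1}\bar Z(y)\bigr)\Bigr\rangle
 \quad \text{for } y \in B_2, \]
and by zero elsewhere.
The corresponding $w$ solves \eqref{eq:mom} for $\bar Z$, so $Y_1'=Z$ on $B_1$.
The map $(\ve,\psi,Z) \mapsto \psi'=:\mathcal R(Z)$ is linear in $Z$.
It is smooth tame, being built from the operations in Subsection~\ref{ssc:NM},
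integration in $\sigma$, restriction and extension.
Hence
\[ (\ve',Z) \mapsto \bigl(\ve',\,\mathcal R(Z-\ve'\del_\ve Y_1|_{B_1})\bigr) \]
is a smooth tame family of right inverses of the derivative of $P$ on $\cO$.

By Theorem~\ref{th:NM}, $P(\cO)$ contains $(-\ve_0,\ve_0) \times \cU$
for some $\ve_0>0$ and some neighborhood $\cU$ of $E_0|_{B_1}$.
Given $E \in \cU$ and $R \ge 4$, choose $0<\ve<\min\{\ve_0,\ve(R)\}$ and then $\psi$ with $P(\ve,\psi)=(\ve,E)$.
The block \eqref{eq:slow} proves the assertion.
\end{step}

\begin{step}[Exact realization]\label{st:exact}
For a small $a>0$, extend $F$ to an embedding of $B_{1+2a}$ with $0<\det DF<1$.
Apply Step~\ref{st:open} with $\theta$ so small that $E_0(B_1)$ lies in the interior of $B_{1+a}$,
and that $G:=F \circ E_0^{-1}$ is defined on $B_{1+a}$ and satisfies $0<\det DG<1$ there.
By Step~\ref{st:emb}, there are $R_i$-blocks $u_i$, with $R_i \ge 4$, such that $T_{u_i} \to G$ smoothly on $B_{1+a}$.
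We may take them strict.

For large $i$, the map $T_{u_i}$ is an embedding of $B_{1+a}$ whose image contains $F(B_1)=G(E_0(B_1))$.
Moreover, $T_{u_i}^{-1} \circ F \to E_0$ smoothly on $B_1$.
Fix $i$ such that $T_{u_i}^{-1} \circ F \in \cU$, and realize this map by a strict $R_i$-block.
Following that block by $u_i$, we obtain a strict $R$-block $u$, with $R=R_i$, such that
\[ T_u=F \quad \text{on } B_1. \]
\end{step}

\begin{step}[The convex function]\label{st:f}
Let $L_0$ be a length of $u$.
Choose $R'<R''<R$ such that the solutions of \eqref{eq:ode} from $B_1$ stay in the interior of $B_{R'}$.
Let $\chi\colon \R^m \to [0,1]$ be smooth, equal to $1$ on $B_{R''}$, and supported in the interior of $B_R$.
For $L \ge L_0$, repeat the block periodically by putting
\[ U(s,y):=s+\chi(y)\sum_{k=0}^\infty\bigl(u(s-kL,y)-(s-kL)\bigr). \]
At each point at most one term of the sum is nonzero.
The first and second derivatives of $U$ are bounded, and $\del_sU$ is bounded below by a positive constant,
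all uniformly in $L$.
Define a smooth function $h$ on $\R^n$ by $U(h(y,z),y)=z$.

For a vector $X=(a,a_n) \in \R^m \times \R$, put $b:=\d h(X)$.
Differentiating $U(h,y)=z$ twice in the direction $X$, we find
\[ \Hess(\e^{-\lambda h})(X,X)=\frac{\lambda\e^{-\lambda h}}{\del_sU}
 \Bigl[(\lambda\del_sU+\del_s^2U)\,b^2+2b\,a \cdot D\del_sU+a^{\top}(D^2U)\,a\Bigr]. \]
Fix $\lambda>0$, independent of $L$, such that $\lambda\del_sU+\del_s^2U \ge \max\{C,1\}$,
where $C$ is the constant in \eqref{eq:strict}.
For $|y| \le R''$, the bracket is nonnegative by \eqref{eq:strict}.
For $|y| \ge R$ or $h \le 0$, it equals $\lambda b^2$.
In the remaining region we have $\e^{-\lambda h} \le 1$,
so the whole expression is at least $-C'|a|^2$ for some constant $C'$.
Since $D^2\rho_{R'}$ is uniformly positive-definite for $R'' \le |y| \le R$, the function
\[ f(y,z):=\e^{-\lambda h(y,z)}+C''\rho_{R'}(y) \]
is smooth and convex on $\R^n$ for large $C''$.

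In the cylinder $|y|<R'$ we have, with $s=h(y,z)$,
\[ -\d f=\frac{\lambda\e^{-\lambda s}}{\del_sU}\,(-DU,1), \qquad |DU|<\delta. \]
This gives (i).
It also shows that $\cL(-\d f)$ is smooth in the cylinder, so gradient curves are unique there.
They follow \eqref{eq:ode} in each copy of the block, and \eqref{eq:Leg} gives
\[ \frac{\d t}{\d s}=\frac{\e^{\lambda s}}{\lambda}\biggl(\frac{\del_sU}{H(DU)}\biggr)^2. \]
Thus, for $y$ and $k$ as in (ii), $\xi_y$ reaches $(F^k(y),kL)$ at a finite time $\tau_k(y)$.

It remains to synchronize the curves.
The squared factor above is bounded independently of $L$,
and it equals $1$ outside the intervals $[iL,iL+L_0]$.
Hence, with a constant $C_1$ independent of $y$, $k$ and $L$,
\[ \biggl|\tau_k(y)-\frac{\e^{\lambda kL}-1}{\lambda^2}\biggr| \le C_1\sum_{i=0}^{k-1}\e^{\lambda iL}
 \le \frac{C_1\e^{\lambda kL}}{\e^{\lambda L}-1}=:\Delta_k. \]
Put $t_k:=\lambda^{-2}(\e^{\lambda kL}-1)+\Delta_k$, so that $0 \le t_k-\tau_k(y) \le 2\Delta_k$.
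Decreasing $\kappa$, we may assume that $\kappa<L_0$ and $u(s,y)=s$ for $s \le \kappa$.
While $kL \le z \le kL+\kappa$, the curve then moves in the direction $v$ with speed at most $\lambda\e^{-\lambda kL}$.
Choose $L$ so large that $2\lambda C_1/(\e^{\lambda L}-1)<\kappa$.
Then the curve is still in this layer at time $t_k$, and (ii) follows.
\qedhere
\end{step}
\end{proof}

For $n=3$, the theorem applies to a dissipative Smale horseshoe, and on any ball to the H\'enon map
\[ F(y^1,y^2)=\bigl(1-a(y^1)^2+y^2,\,by^1\bigr), \qquad a \in \R,\ -1<b<0. \]
For $0<b<1$ it applies to the second iterate.
Every orbit that stays in the ball is exactly the sequence of $y$-components of a gradient curve at the times $t_k$.

Taking the maximum of $f$ and a constant turns the transition map into a time-one map.
On sets of lower dimension, the condition on the Jacobian can then be dropped.

\begin{corollary}\label{cr:one}
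Let the space and the coordinates be as in Theorem~$\ref{th:main}$.
Let $F$ be one of the following maps into $\R^{n-1}$:
\begin{enumerate}[{\rm (a)}]
\item a smooth embedding of a closed ball of $\R^{n-1}$ with $0<\det DF<1$;
\item any smooth embedding of a closed ball of $\R^{n-2} \times \{0\} \subset \R^{n-1}$;
\item any injective map defined on a finite subset of $\R^{n-1}$.
\end{enumerate}
Then there are a convex function on $\R^n$, not necessarily smooth, and $L>0$
such that $\xi_y(1)=(F(y),L)$ for all $y$ in the domain of $F$.
\end{corollary}

\begin{proof}
In case (a), take $f$ from the theorem and let $c$ be its value on $F(B) \times \{L\}$.
The gradient curves of $t_1\max\{f,c\}$ from $B \times \{0\}$ follow those of $f$,
reach the level $c$ by time $1$, and stop there.

The other cases reduce to (a) by extending $F$.
In case (b), use $(y',t) \mapsto F(y')+\ve t\,\nu(y')$,
where $\nu$ is a suitably oriented unit normal field and $\ve>0$ is small.
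In case (c), rotate the coordinates so that the given points have distinct coordinates $y^1$
and their images have distinct coordinates $y^2$.
Write $y=(y^1,y')$.
Apply $y \mapsto y/2$, then a shear $(y^1,y') \mapsto (y^1,y'+a(y^1))$ which gives each point the required $y'$,
and then a shear $(y^1,y') \mapsto (y^1+b(y^2),y')$ which gives it the required $y^1$.
The composite is a diffeomorphism with Jacobian $2^{-m}$.
\end{proof}

We finally return to the estimate \eqref{eq:weak}.
Recall that $f$ is \emph{$K$-convex} if
$f((1-s)x+sx') \le (1-s)f(x)+sf(x')-\frac K2s(1-s)\|x'-x\|^2$ for all $x,x'$ and $s \in [0,1]$.

\begin{corollary}\label{cr:weak}
Let the space and the coordinates be as in Theorem~$\ref{th:main}$.
\begin{enumerate}[{\rm (i)}]
\item There is a single smooth convex function whose gradient curves satisfy \eqref{eq:weak} for no constant $C$.
\item Given $F$ as in the theorem and $K,\ve>0$, there are a smooth $K$-convex function and $t,L>0$
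such that $|\xi_y(t)-(F(y),L)|<\ve$ for all $y \in B$.
In particular, no constant $C$ makes \eqref{eq:weak} valid for all $K$-convex functions.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply the theorem to $F=\operatorname{diag}(2,1/4,\dots,1/4)$ on $B_1$.
At time $t_k$, the $y$-components of the curves from $0$ and $(2^{-k}e_1,0)$ differ by $e_1$.

(ii) Take $f$ from the theorem with $\kappa<\ve$, and put $f_\eta(x):=f(x)+\eta|x|^2$.
Near the compact set swept out by the curves $\xi_y|_{[0,t_1]}$,
the field $\cL(-\d f_\eta)$ is smooth for small $\eta>0$ and tends to $\cL(-\d f)$ as $\eta \to 0$.
Hence the required inequality holds for $f_\eta$ at time $t_1$.
A large multiple of $f_\eta$ is $K$-convex and has the same gradient curves up to a rescaling of time.
For the last assertion, take $F=\operatorname{diag}(a,a^{-2},\dots,a^{-2})$ with $a$ large.
\end{proof}

\begin{remark}
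\begin{enumerate}[(a)]
\item
The assumption $n \ge 3$ is needed for any expansion to occur.
For a Minkowski norm on $\R^2$, Proposition~\ref{pr:nec} gives $0<F' \le 1$,
so all transition maps are $1$-Lipschitz, even when \eqref{eq:cont} fails.

\item
The theorem applies to norms arbitrarily close to a Euclidean one, but it is not quantitative.
The proof gives no useful bound on $L$ or $\lambda$.
The slope of $f$ decays exponentially in $z$, and the times $t_k$ grow geometrically.
It is natural to ask which maps can be realized when the ratio of the initial slope to the final slope is bounded.

\item
For Minkowski norms, two cases are left open.
The first is the exact realization of embeddings whose Jacobian equals $1$ at some fixed points with $DF=I$.
The second concerns directions $v$ near which a non-inner product norm happens to be Euclidean.
Our blocks only see the norm near $v$, so larger tilts would be needed there.
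\end{enumerate}
\end{remark}

\end{document}
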